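# A SHORT PROOF OF THE COMBETTES–PESQUET THEOREM ON ITERATIVE PROXIMAL THRESHOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combettes and Pesquet proved the strong convergence of a relaxed, inexact proximal thresholding algorithm in Hilbert space. It minimizes the sum of a convex function, bounded below and with Lipschitz gradient, and of a convex penalty on the coefficients in an orthonormal basis, whose terms are minimal at zero and satisfy uniform threshold or curvature conditions. We give a short proof of this theorem in its full generality. The point is that, on bounded sets, each coefficient of a vector is dominated by a fixed multiple of the corresponding coefficient of a subgradient of the penalty. Strong convergence therefore passes from the subgradients to the iterates. Only textbook convex analysis is used, and two of the original assumptions turn out to be unnecessary.

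## 1 Problem formulation

We work in a separable infinite-dimensional real Hilbert space $\mathcal H$, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$, in which an orthonormal basis $(e_k)_{k\in\mathbb N}$ is fixed. We write $\Gamma_0(\mathcal H)$ for the set of functions $\mathcal H\to\left]-\infty,+\infty\right]$ which are convex, lower semicontinuous, and proper. A nonempty closed interval $\Omega\subset\mathbb R$ has support function $\sigma_\Omega\colon\xi\mapsto\sup_{\nu\in\Omega}\nu\xi$ and soft thresholder

$$
\operatorname{soft}_\Omega\colon\xi\mapsto
\begin{cases}
\xi-\inf\Omega,&\text{if }\xi<\inf\Omega;\\
0,&\text{if }\xi\in\Omega;\\
\xi-\sup\Omega,&\text{if }\xi>\sup\Omega.
\end{cases}
\tag{1.1}
$$

Iterative soft thresholding is a standard way of computing sparse solutions to linear inverse problems. It is a forward-backward method, and such methods may converge weakly without converging strongly [13]. The following result of Daubechies, Defrise, and De Mol thus depends on the particular form of the penalty.

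**Proposition 1.1** [9, Theorem 3.1] *Let $T$ be a linear operator from $\mathcal H$ to a real Hilbert space $\mathcal G$ with $0<\|T\|<1$, let $z\in\mathcal G$, and let $(\omega_k)_{k\in\mathbb N}$ be real numbers with $\inf_k\omega_k>0$. For every $x_0\in\mathcal H$, the iterates*

$$
x_{n+1}=\sum_{k\in\mathbb N}\operatorname{soft}_{[-\omega_k,\omega_k]}\big(\langle x_n+T^*(z-Tx_n)\mid e_k\rangle\big)e_k
\tag{1.2}
$$

*converge strongly to a minimizer of $x\mapsto\|Tx-z\|^2/2+\sum_k\omega_k|\langle x\mid e_k\rangle|$.*

Combettes and Wajs [8] allowed variable step sizes and relaxations. Combettes and Pesquet then introduced the following general model [6, Problem 1.3].

**Problem 1.2** The data are a function $\Phi\in\Gamma_0(\mathcal H)$, complementary subsets $\mathbb K$ and $\mathbb L$ of $\mathbb N$, closed real intervals $(\Omega_k)_{k\in\mathbb K}$, and functions $(\psi_k)_{k\in\mathbb N}$ in $\Gamma_0(\mathbb R)$. One seeks a minimizer of $\Phi+\Psi$, where

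$$
\Psi\colon x\mapsto\sum_{k\in\mathbb N}\psi_k(\langle x\mid e_k\rangle)+\sum_{k\in\mathbb K}\sigma_{\Omega_k}(\langle x\mid e_k\rangle).
\tag{1.3}
$$

It is assumed that:

- (i) $\Phi$ is bounded below and differentiable on $\mathcal H$, and its gradient has Lipschitz constant $1/\beta$, where $\beta\in\left]0,+\infty\right[$;
- (ii) each $\psi_k$ satisfies $\psi_k\geq\psi_k(0)=0$;
- (iii) each $\psi_k$ has a derivative at $0$;
- (iv) for $k\in\mathbb L$, $\psi_k$ is finite and has a second derivative on $\mathbb R\setminus\{0\}$, and to every $\rho>0$ corresponds some $\theta>0$ such that $\psi_k''(\xi)\geq\theta$ whenever $k\in\mathbb L$ and $0<|\xi|\leq\rho$;
- (v) $(\xi_k)_{k\in\mathbb L}\mapsto\sum_{k\in\mathbb L}\psi_k(\xi_k)$ is coercive on $\ell^2(\mathbb L)$;
- (vi) there exists $\omega>0$ such that $[-\omega,\omega]\subset\Omega_k$ for every $k\in\mathbb K$.

Their main result [6, Theorem 4.5] states that a thresholding algorithm with variable step sizes, relaxations, and summable errors (Algorithm 4.2 below) converges strongly to a solution. The proof starts from the weak convergence theorem of [8] and estimates the distance to the weak limit on five separate sets of indices, two of which vary with the iteration. It uses a counting argument on $\mathbb K$ and a strict contraction estimate on $\mathbb L$.

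Other proofs are known in special cases. For the objective of Proposition 1.1 and exact unrelaxed iterations, Bredies and Lorenz [4, Lemmas 3 and 4] combine convergence of the objective values with a Bregman distance estimate on a subspace of finite codimension. Combettes, Salzo, and Villa [7] use total convexity for a related least-squares model in which every coefficient carries a power penalty with exponent in $]1,2]$. The closest work, and the simplest argument known to us, is that of Garrigos, Rosasco, and Villa. They show that the iterates identify a finite "extended support" after finitely many steps, and deduce the following.

**Proposition 1.3** [10, Corollary 4.1] *In Problem 1.2, suppose that $\mathbb K=\mathbb N$ and that the intervals $\Omega_k$ are proper. Let $\gamma\in\left]0,2\beta\right[$, let $x_0\in\mathcal H$, and iterate $x_{n+1}=\operatorname{prox}_{\gamma\Psi}(x_n-\gamma\nabla\Phi(x_n))$. Then $(x_n)_{n\geq1}$ lies in the span of finitely many basis vectors and converges strongly to a solution.*

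This reduction to finite dimension is not available for the full theorem. Errors, relaxations, or an infinite set $\mathbb L$ can each produce iterates with infinitely many nonzero coefficients.

The purpose of this paper is to prove the full theorem (Theorem 4.3) by one argument that applies to all indices. We compare the coefficients of the iterates with $0$, rather than with those of a solution. On $[-\rho,\rho]$, the total penalty $\phi_k$ on the $k$th coefficient lies above a parabola $\kappa|\cdot|^2$, where $\kappa>0$ does not depend on $k$. Hence, if $|\pi|\leq\rho$ and $\nu$ is a subgradient of $\phi_k$ at $\pi$, then

$$
\kappa\pi^2\leq\phi_k(\pi)\leq\pi\nu,\qquad\text{and so}\qquad\kappa|\pi|\leq|\nu|.
\tag{1.4}
$$

The subgradients produced by the algorithm converge strongly, for reasons unrelated to thresholding, and (1.4) transfers this property to the iterates.

Section 2 lists the textbook facts that we need. Section 3 contains the domination argument, and Section 4 proves the theorem. None of the results discussed above is used in the proof.

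## 2 Subdifferentials and proximity operators

The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. Everything in this section also applies with $\mathbb R$ in place of $\mathcal H$. For $f\in\Gamma_0(\mathcal H)$, the relation $u\in\partial f(p)$ means that

$$
(\forall x\in\mathcal H)\quad f(p)+\langle x-p\mid u\rangle\leq f(x).
\tag{2.1}
$$

If $f\geq f(0)=0$, the choice $x=0$ gives

$$
u\in\partial f(p)\quad\Rightarrow\quad 0\leq f(p)\leq\langle p\mid u\rangle.
\tag{2.2}
$$

Following Moreau [14], $\operatorname{prox}_fy$ denotes the unique minimizer of $f+\|\cdot-y\|^2/2$.

**Lemma 2.1** [3] *Let $f\in\Gamma_0(\mathcal H)$, let $\gamma>0$, and let $\Phi$ be as in Problem 1.2.*

- (i) *$\operatorname{prox}_{\gamma f}$ is nonexpansive, and $p=\operatorname{prox}_{\gamma f}y\Leftrightarrow(y-p)/\gamma\in\partial f(p)$.*
- (ii) *If $u\in\partial f(p)$ and $v\in\partial f(q)$, then $\langle p-q\mid u-v\rangle\geq0$.*
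- (iii) *If $u_n\in\partial f(p_n)$, $p_n\to p$, and $u_n\to u$, then $u\in\partial f(p)$.*
- (iv) *If $f$ is coercive, i.e., $f(x)\to+\infty$ as $\|x\|\to+\infty$, then it has a minimizer.*
- (v) *A point $z$ minimizes $\Phi+f$ if and only if $-\nabla\Phi(z)\in\partial f(z)$.*
- (vi) (Baillon–Haddad [2]) *For all $x$ and $z$ in $\mathcal H$, $\langle x-z\mid\nabla\Phi(x)-\nabla\Phi(z)\rangle\geq\beta\|\nabla\Phi(x)-\nabla\Phi(z)\|^2$.*

## 3 Proximal thresholding and domination

From now on, the setting is that of Problem 1.2. For $k\in\mathbb L$, we put $\Omega_k=\{0\}$, so that $\sigma_{\Omega_k}=0$ and $\operatorname{soft}_{\Omega_k}=\operatorname{Id}$. For every $k\in\mathbb N$, we then have $0\in\Omega_k$, and the function $\phi_k=\psi_k+\sigma_{\Omega_k}\in\Gamma_0(\mathbb R)$ satisfies $\phi_k\geq\phi_k(0)=0$. Moreover,

$$
\Psi=\sum_{k\in\mathbb N}\phi_k(\langle\cdot\mid e_k\rangle)
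\tag{3.1}
$$

belongs to $\Gamma_0(\mathcal H)$, since it vanishes at $0$ and is the supremum of its partial sums.

The next lemma is the only place where $\mathbb K$ and $\mathbb L$ need separate treatment.

**Lemma 3.1** *For every $\rho>0$, there exists $\kappa>0$ such that*

$$
(\forall k\in\mathbb N)(\forall\xi\in[-\rho,\rho])\quad\phi_k(\xi)\geq\kappa\xi^2.
\tag{3.2}
$$

*Proof.* Take $\theta$ and $\omega$ from assumptions (iv) and (vi), and let $0<|\xi|\leq\rho$. If $k\in\mathbb K$, then $\phi_k(\xi)\geq\omega|\xi|\geq\omega\xi^2/\rho$. If $k\in\mathbb L$, Taylor's formula at $\xi/2$ gives

$$
\phi_k(\xi)=\psi_k(\xi)\geq\psi_k(\xi/2)+(\xi/2)\psi_k'(\xi/2)+\theta\xi^2/8,
\tag{3.3}
$$

and the first two terms on the right are nonnegative by (2.2). Thus $\kappa=\min\{\omega/\rho,\theta/8\}$ is suitable. $\square$

Here is the step that yields strong convergence.

**Proposition 3.2** *Suppose that $p_n\rightharpoonup p$ and $u_n\to u$ in $\mathcal H$, and that*

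$$
(\forall n\in\mathbb N)(\forall k\in\mathbb N)\quad\langle u_n\mid e_k\rangle\in\partial\phi_k(\langle p_n\mid e_k\rangle).
\tag{3.4}
$$

*Then $p_n\to p$.*

*Proof.* Choose a real number $\rho>\sup_n\|p_n\|$ and take $\kappa$ from Lemma 3.1. By (3.2) and (2.2), $\kappa\langle p_n\mid e_k\rangle^2\leq\langle p_n\mid e_k\rangle\langle u_n\mid e_k\rangle$, and therefore

$$
(\forall n\in\mathbb N)(\forall k\in\mathbb N)\quad\kappa|\langle p_n\mid e_k\rangle|\leq|\langle u_n\mid e_k\rangle|.
\tag{3.5}
$$

Let $Q_N$ be the orthogonal projector onto the closed span of $(e_k)_{k\geq N}$. Then (3.5) gives $\kappa\|Q_Np_n\|\leq\|Q_Nu_n\|$, while $(\operatorname{Id}-Q_N)(p_n-p)\to0$ because $\operatorname{Id}-Q_N$ has finite rank. Hence

$$
\limsup_n\|p_n-p\|=\limsup_n\|Q_N(p_n-p)\|\leq\|Q_Nu\|/\kappa+\|Q_Np\|.
\tag{3.6}
$$

The right-hand side tends to $0$ as $N\to+\infty$. $\square$

It remains to check that a thresholding step produces subgradients as in (3.4). Formula (3.7) below is due to Combettes and Pesquet [6, Eq. (1.9)]; we verify it directly.

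**Lemma 3.3** *Let $\gamma>0$ and $y\in\mathcal H$. Then*

$$
\operatorname{prox}_{\gamma\Psi}y=\sum_{k\in\mathbb N}\operatorname{prox}_{\gamma\psi_k}\big(\operatorname{soft}_{\gamma\Omega_k}\langle y\mid e_k\rangle\big)e_k.
\tag{3.7}
$$

*Moreover, if $p$ denotes this vector and $u=(y-p)/\gamma$, then $\langle u\mid e_k\rangle\in\partial\phi_k(\langle p\mid e_k\rangle)$ for every $k\in\mathbb N$.*

*Proof.* Set $\eta_k=\langle y\mid e_k\rangle$, $\zeta_k=\operatorname{soft}_{\gamma\Omega_k}\eta_k$, and $\pi_k=\operatorname{prox}_{\gamma\psi_k}\zeta_k$. Lemma 2.1(i) gives $(\zeta_k-\pi_k)/\gamma\in\partial\psi_k(\pi_k)$, so that $\pi_k^2\leq\pi_k\zeta_k$ by (2.2). Thus $\pi_k$ is zero or has the sign of $\zeta_k$, and $|\pi_k|\leq|\zeta_k|\leq|\eta_k|$.

By (1.1), the number $\nu_k=(\eta_k-\zeta_k)/\gamma$ lies in $\Omega_k$; it equals $\sup\Omega_k$ if $\zeta_k>0$, and $\inf\Omega_k$ if $\zeta_k<0$. It follows that $\sigma_{\Omega_k}(\pi_k)=\nu_k\pi_k$, and hence that $\nu_k\in\partial\sigma_{\Omega_k}(\pi_k)$. Adding the two subgradient inequalities, we obtain

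$$
(\eta_k-\pi_k)/\gamma\in\partial\phi_k(\pi_k).
\tag{3.8}
$$

Since $|\pi_k|\leq|\eta_k|$, the series $p=\sum_k\pi_ke_k$ converges. Given $x\in\mathcal H$, write the inequality expressed by (3.8) at the point $\langle x\mid e_k\rangle$, and sum over $k$. The result is $\Psi(p)+\langle x-p\mid y-p\rangle/\gamma\leq\Psi(x)$. Hence $p=\operatorname{prox}_{\gamma\Psi}y$ by Lemma 2.1(i), and (3.8) is the second assertion. $\square$

## 4 Iterative proximal thresholding

**Proposition 4.1** *The set of solutions to Problem 1.2 is nonempty.*

*Proof.* Lemma 3.1 with $\rho=1$ shows that $\Psi\geq\kappa$ on the unit sphere. Since $\Psi$ is convex and $\Psi(0)=0$, we get $\Psi(x)\geq\kappa\|x\|$ whenever $\|x\|\geq1$. As $\Phi$ is bounded below, $\Phi+\Psi\in\Gamma_0(\mathcal H)$ is coercive, and Lemma 2.1(iv) applies. $\square$

With the convention $\Omega_k=\{0\}$ for $k\in\mathbb L$, the method of [6, Algorithm 4.3] reads as follows.

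**Algorithm 4.2** Starting from any $x_0\in\mathcal H$, iterate

$$
x_{n+1}=x_n+\lambda_n\bigg(\sum_{k\in\mathbb N}\Big(\alpha_{n,k}+\operatorname{prox}_{\gamma_n\psi_k}\big(\operatorname{soft}_{\gamma_n\Omega_k}\langle x_n-\gamma_n(\nabla\Phi(x_n)+b_n)\mid e_k\rangle\big)\Big)e_k-x_n\bigg),
\tag{4.1}
$$

where:

- (i) the step sizes satisfy $0<\inf_n\gamma_n\leq\sup_n\gamma_n<2\beta$;
- (ii) the relaxation parameters satisfy $0<\inf_n\lambda_n\leq\sup_n\lambda_n\leq1$;
- (iii) the errors $a_n=\sum_k\alpha_{n,k}e_k$ belong to $\mathcal H$, and $\sum_n\|a_n\|<+\infty$;
- (iv) the errors $b_n$ belong to $\mathcal H$, and $\sum_n\|b_n\|<+\infty$.

**Theorem 4.3** (Combettes–Pesquet [6, Theorem 4.5]) *In the setting of Problem 1.2, let $(x_n)_{n\in\mathbb N}$ be produced by Algorithm 4.2. Then there is a solution $x$ to Problem 1.2 such that $\|x_n-x\|\to0$.*

*Proof.* For every $n\in\mathbb N$, define the error-free quantities

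$$
p_n=\operatorname{prox}_{\gamma_n\Psi}\big(x_n-\gamma_n\nabla\Phi(x_n)\big),\quad
u_n=\frac{x_n-p_n}{\gamma_n}-\nabla\Phi(x_n),\quad
y_n=x_n+\lambda_n(p_n-x_n).
\tag{4.2}
$$

Then $u_n\in\partial\Psi(p_n)$ by Lemma 2.1(i), and (3.4) holds by Lemma 3.3. In view of (3.7) and the nonexpansivity of $\operatorname{prox}_{\gamma_n\Psi}$, we have $\|x_{n+1}-y_n\|\leq\varepsilon_n$, where the numbers $\varepsilon_n=\|a_n\|+2\beta\|b_n\|$ are summable.

Let $z$ be any solution (Proposition 4.1). Set $u=-\nabla\Phi(z)$, which lies in $\partial\Psi(z)$ by Lemma 2.1(v), and set $d_n=\nabla\Phi(x_n)-\nabla\Phi(z)$. By (4.2),

$$
(p_n-z)+\gamma_n(u_n-u)=(x_n-z)-\gamma_nd_n.
\tag{4.3}
$$

Take squared norms, and bound the cross terms by Lemma 2.1(ii) on the left and by Lemma 2.1(vi) on the right. This gives

$$
\|p_n-z\|^2+\gamma_n^2\|u_n-u\|^2\leq\|x_n-z\|^2-\gamma_n(2\beta-\gamma_n)\|d_n\|^2.
\tag{4.4}
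$$

With $\delta=\inf_n\lambda_n\gamma_n\min\{\gamma_n,2\beta-\gamma_n\}>0$, the convexity of $\|\cdot\|^2$ now yields

$$
\delta\big(\|u_n-u\|^2+\|d_n\|^2\big)\leq\|x_n-z\|^2-\|y_n-z\|^2.
\tag{4.5}
$$

In particular, $\|x_{n+1}-z\|-\varepsilon_n\leq\|y_n-z\|\leq\|x_n-z\|$. Hence $\|x_n-z\|+\sum_{m\geq n}\varepsilon_m$ is nonincreasing in $n$, and $\|x_n-z\|$ and $\|y_n-z\|$ converge to the same finite limit. We infer from (4.5) and (4.3) that

$$
u_n\to u,\qquad\nabla\Phi(x_n)\to-u,\qquad\text{and}\qquad x_n-p_n\to0.
\tag{4.6}
$$

Thus $(p_n)_{n\in\mathbb N}$ is bounded, and it has a subsequence $p_{n_j}\rightharpoonup x$. By Proposition 3.2, $p_{n_j}\to x$, and therefore $x_{n_j}\to x$. The continuity of $\nabla\Phi$, (4.6), and Lemma 2.1(iii) give $-\nabla\Phi(x)=u\in\partial\Psi(x)$, so that $x$ is a solution. Since $z$ was an arbitrary solution, $(\|x_n-x\|)_{n\in\mathbb N}$ converges. Its limit is $0$ because $x_{n_j}\to x$. $\square$

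**Remark 4.4** The estimates (4.3)–(4.6) are the usual quasi-Fejér analysis of the forward-backward method [5, 8, 15], included to make the paper self-contained. The proofs in [6] and [10] quote this general theory. If we do likewise, [8, Theorem 3.4] supplies a solution $x$ such that $x_n\rightharpoonup x$, $x_n-p_n\to0$, and $\nabla\Phi(x_n)\to\nabla\Phi(x)$. The proof then ends in one sentence: since $p_n\rightharpoonup x$ and $u_n\to-\nabla\Phi(x)$, Proposition 3.2 gives $p_n\to x$, and so $x_n\to x$.

Lemma 3.1 and Proposition 3.2 thus replace displays (4.12)–(4.45) and Proposition 2.8 of [6], and the characterization of proximal thresholders in [6, Theorem 3.3] is not needed. In the special case of Proposition 1.3, they replace the extended support, the proof that it is finite, the positive margin to the endpoints of the intervals, and the identification theorem of [10]. On the other hand, the finer analyses of [4, 10] also give convergence rates, which ours does not.

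**Remark 4.5** The ingredients of Section 3 have the following antecedents.

- The tail estimate (3.6) is the classical argument for the compactness of the Hilbert cube.
- Proposition 3.2 is a coefficientwise form of the statement that $\partial\Psi$ is *demiregular*. This notion, and its use to obtain strong convergence of splitting methods, are due to Attouch, Briceño-Arias, and Combettes [1].
- A related passage from weak to strong convergence, for weighted $\ell^q$ penalties with $1\leq q\leq2$, appears in [12, Lemma 2]. It assumes convergence of the penalty values instead of the subgradients.
- Quadratic lower bounds such as (3.2) occur in Grasmair's study of the well-posedness of separable regularization [11].

Our contribution is the use of the domination (3.5), which gives the required compactness for the whole of Problem 1.2 at once.

**Remark 4.6** Assumptions (iii) and (v) of Problem 1.2 were never used. Assumptions (iv) and (vi) served only to obtain Lemma 3.1 and the inclusions $0\in\Omega_k$. Theorem 4.3 therefore holds whenever assumptions (i) and (ii) are satisfied, every $\Omega_k$ contains $0$, and the conclusion of Lemma 3.1 is true.

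For example, let $\mathbb K=\varnothing$ and let every $\psi_k$ be the Huber function, equal to $\xi^2/2$ for $|\xi|\leq1$ and to $|\xi|-1/2$ otherwise. Then assumption (iv) fails, but (3.2) holds with $\kappa=1/(2\max\{1,\rho\})$.

## References

[1] H. Attouch, L. M. Briceño-Arias, and P. L. Combettes, A parallel splitting method for coupled monotone inclusions, *SIAM J. Control Optim.*, vol. 48, pp. 3246–3270, 2010.

[2] J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, vol. 26, pp. 137–150, 1977.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] K. Bredies and D. A. Lorenz, Linear convergence of iterative soft-thresholding, *J. Fourier Anal. Appl.*, vol. 14, pp. 813–837, 2008. Numbering as in arXiv:0709.1598.

[5] P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 115–152.

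[6] P. L. Combettes and J.-C. Pesquet, Proximal thresholding algorithm for minimization over orthonormal bases, *SIAM J. Optim.*, vol. 18, pp. 1351–1376, 2007. Numbering as in the preprint of September 9, 2006.

[7] P. L. Combettes, S. Salzo, and S. Villa, Consistent learning by composite proximal thresholding, *Math. Program.*, vol. 167, pp. 99–127, 2018.

[8] P. L. Combettes and V. R. Wajs, Signal recovery by proximal forward-backward splitting, *Multiscale Model. Simul.*, vol. 4, pp. 1168–1200, 2005.

[9] I. Daubechies, M. Defrise, and C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, *Comm. Pure Appl. Math.*, vol. 57, pp. 1413–1457, 2004.

[10] G. Garrigos, L. Rosasco, and S. Villa, Thresholding gradient methods in Hilbert spaces: Support identification and linear convergence, *ESAIM Control Optim. Calc. Var.*, vol. 26, art. 28, 2020. Numbering as in arXiv:1712.00357.

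[11] M. Grasmair, Non-convex sparse regularisation, *J. Math. Anal. Appl.*, vol. 365, pp. 19–28, 2010.

[12] M. Grasmair, M. Haltmeier, and O. Scherzer, Sparse regularization with $l^q$ penalty term, *Inverse Problems*, vol. 24, art. 055020, 2008. Numbering as in arXiv:0806.3222.

[13] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, vol. 57, pp. 35–61, 2004.

[14] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[15] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, *SIAM J. Control Optim.*, vol. 29, pp. 119–138, 1991.
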